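# Hiding the Rhythms of a Poisson Event Stream in Real Time: A Sharp Logarithmic Blackout

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream of event times can reveal a routine even when each timestamp is protected. This paper determines the cost of hiding the routine. Events form a Poisson process. The secret, in the sense of Pufferfish privacy, is any bounded modulation of the rate composed of cycles whose periods lie in a fixed finite union of intervals $\mathcal P$. Offline, such modulations can be hidden perfectly with bounded counting error. In real time they cannot. Over a horizon $T\to\infty$, $(\varepsilon,\delta)$-privacy with fixed $\varepsilon$ and $0<\delta<1$ amounts to a blackout of the most recent $|\mathcal P|\ln T/(2\pi^2)$ time units. At baseline rate $\lambda$, the optimal worst-case mean squared error of a range count is $(1-\delta)\lambda$ times the length of the range inside the blackout, up to $o(\ln T)$. The lower bound holds for all real-time mechanisms. When $\mathcal P$ consists of all periods up to a cutoff, independent random delays attain the shortest blackout asymptotically.**

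## I. Introduction

Phones, badge readers and home sensors report events as they occur. A single report is often harmless, while months of reports show when a person wakes, commutes or takes medicine. A privacy mechanism for event times should therefore hide recurring patterns as well as single events.

Ding, Ghosh, Sarkar and Gao [8] motivate their study of asynchronous event publishing with such a pattern. One user opens a weather app at the same time each day, which produces a peak at 24 hours in the periodogram. After the timestamps receive Laplace noise, the peak is no longer visible. Their theorems, however, concern the existence or time of one event and the order of two events. They do not cover the pattern. Laplace noise only shrinks the peak by a constant factor, so a long enough observation recovers it.

This leaves a basic question. Can a sensor provably hide rhythms while continuing to publish accurate counts?

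**Our Contributions.** We answer the question for Poisson streams whose rate stays in $[\lambda/2,3\lambda/2]$. A *habit* is a modulation of the rate composed of arbitrarily many cycles with periods in a fixed finite union of intervals $\mathcal P$. Write $|\mathcal P|$ for the total length of these intervals, and put

$$L_T=\frac{|\mathcal P|}{2\pi^2}\,\ln T .$$

As the publishing horizon $T$ grows, with the other parameters fixed, we prove the following.

1) **The last $L_T$ time units cannot be counted.** For every real-time $(\varepsilon,\delta)$-private mechanism, a range that overlaps this period in length $W$ has worst-case mean squared error at least $(1-\delta)\lambda W-o(\ln T)$ (Theorem 6). Guessing that part of the count without any data has error $\lambda W+O(1)$. The mechanism may be adaptive, add or delete events, and publish any type of data.
2) **Everything older can be counted.** One real-time mechanism hides all habits up to vanishing total variation distance, and has error $\lambda W+o(\ln T)$ for every range (Theorems 2 and 3).
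3) **For $\mathcal P=(0,\Delta]$, independent delays suffice.** An explicit delay distribution with mean $(1+o(1))L_T$ gives the same guarantees (Theorems 4 and 5).

The logarithm is entirely due to publishing in real time. Offline, privacy can be perfect and the error bounded (Theorem 1).

Both bounds come from one property of causal filters: suppressing a band of frequencies by a factor $T^{-1/2}$ delays the low frequencies by at least about $L_T$. For linear filters this is a form of Bode's gain–phase relation [3]. The work here is to realize the best filter by a randomized mechanism on discrete events, and to show that no nonlinear mechanism does better.

## II. Statistical Privacy and Challenges in Hiding Habits

### A. Habits and Pufferfish Privacy

Fix $\lambda>0$. Let $\mathcal P\subset(0,\infty)$ be a nonempty finite union of intervals of the form $[\Delta',\Delta]$ with $\Delta'<\Delta$, or $(0,\Delta]$. The corresponding frequency set is $\Omega=\{\omega:2\pi/|\omega|\in\mathcal P\}$. It is closed, symmetric and bounded away from $0$. A change of variables gives

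$$\frac1\pi\int_\Omega\frac{d\omega}{\omega^2}=\frac{|\mathcal P|}{\pi^2}.\tag{1}$$

We write $\hat f(\omega)=\int f(u)e^{-i\omega u}du$. The *spectrum* of a function is the support of its distributional Fourier transform.

**Definition 1** (Habit). *A habit is a bounded measurable function $h:\mathbb R\to\mathbb R$ with spectrum in $\Omega$.*

For $\mathcal P=(0,\Delta]$, habits include all bounded mean-zero functions with period at most $\Delta$, and their finite sums. For $\mathcal P=[23\text{h},25\text{h}]$, a habit is a daily cycle whose strength and phase may drift.

Events form a Poisson process $X$ on $\mathbb R$ with an unknown intensity $\mu$ taking values in $[\lambda/2,3\lambda/2]$. We use the Pufferfish framework [13] with the intensity as the secret. Two intensities form a discriminative pair if they differ by a habit.

**Definition 2** (Habit privacy). *A mechanism $M$ is $(\varepsilon,\delta)$-habit private if, for every discriminative pair $(\mu,\mu')$ and every measurable set $S$ of complete outputs,*

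$$P_\mu(M(X)\in S)\le e^\varepsilon P_{\mu'}(M(X)\in S)+\delta .$$

### B. Model

The mechanism publishes during $[0,T]$ and knows $T$. It is *real-time* if everything published by time $t$ is a function of the events up to $t$ and an independent random seed. The sensor may have been recording before time $0$.

**Utility.** As in [8], utility is the accuracy of range counts, and the baseline rate $\lambda$ is public. Fix ages $0\le y<x\le T/2$. At time $t$, an analyst computes an estimate $Z_t$ of the count $X(t-x,t-y]$ from the data published so far. The error is

$$\operatorname{Err}(y,x)=\sup_{h}\ \sup_{x\le t\le T}\ E_{\lambda+h}\big(Z_t-X(t-x,t-y]\big)^2,$$

where $h$ ranges over habits with $|h|\le\lambda/2$. We write

$$W(D)=\big|[y,x]\cap[0,D]\big|$$

for the length of the part of the range that is younger than $D$.

Asymptotic notation refers to $T\to\infty$. Constants may depend on $\lambda,\mathcal P,\varepsilon,\delta$ and on auxiliary choices made independently of $T$. They never depend on the habit or the range.

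### C. Adversary Model

The adversary sees the whole output and knows the mechanism and the two candidate intensities. It does not see the raw events or the seed.

### D. Publishing events using independent perturbation

Suppose each event is moved by an independent copy of a variable $\xi$ with law $f$. By the displacement theorem [14], the result is a Poisson process with intensity $f*\mu$.

The habit $(\lambda/2)\cos\omega t$ then becomes $(\lambda/2)|\hat f(\omega)|\cos(\omega t+\phi)$ for some phase $\phi$. Sum $\cos(\omega t+\phi)$ over the published times in $[0,T]$. This statistic has variance $O(T)$, and for large $T$ the habit shifts its mean by at least $\lambda T|\hat f(\omega)|/8$. By Chebyshev's inequality, privacy with fixed $\varepsilon$ and $\delta<1$ requires

$$\sup_{\omega\in\Omega}|\hat f(\omega)|=O(T^{-1/2}).\tag{2}$$

Laplace noise of scale $b$ has $\hat f(\omega)=1/(1+b^2\omega^2)$. Its scale would therefore have to grow at least as fast as $T^{1/4}$.

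## III. Privacy Mechanisms

### A. Problem 1: Hiding habits offline

Fix an even Schwartz probability density $\varphi$ whose spectrum is compact and disjoint from $\Omega$. The normalized square of an even real Schwartz function with sufficiently narrow spectrum will do.

**Mechanism 1:** Move each event by an independent sample from $\varphi$.

The following lemma is used in all the utility analyses.

**Lemma 1.** *Let $\mu=\lambda+h$ for a habit with $|h|\le\lambda/2$. Then $\int_Ih=O(1)$ uniformly over intervals $I$. If each event $s$ is moved by an independent copy $\xi_s$ of an integrable variable $\xi$, then*

$$e(u,r)=\sum_{s\in X}\big(\mathbf 1\{s+\xi_s\le r\}-\mathbf 1\{s\le u\}\big)$$

*has mean $\lambda(r-u-E\xi)+O(1)$ and variance at most $\frac32\lambda E|r-u-\xi|$. The $O(1)$ term does not depend on the law of $\xi$.*

*Proof.* Since $\varphi*h=0$,

$$\Big|\int_Ih\Big|=\Big|\int(\mathbf 1_I-\varphi*\mathbf 1_I)h\Big|\le\lambda\int|u|\varphi(u)\,du .$$

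By Campbell's formulas [14], $e(u,r)$ has mean $E\int_u^{r-\xi}\mu$ and variance $E\big|\int_u^{r-\xi}\mu\big|$. □

**Theorem 1.** *Mechanism 1 is $(0,0)$-habit private, even if its output on all of $\mathbb R$ is published. Under $\mu=\lambda+h$, every published range count has mean squared error $O(1)$.*

*Proof.* If $\mu-\mu'$ is a habit, then $\varphi*\mu=\varphi*\mu'$. The error on $(u',u]$ is $e(u,u)-e(u',u')$, so Lemma 1 applies. □

This mechanism is not real-time, because it can move an event arbitrarily far into the past.

### B. Problem 2: Hiding habits in real time

We first construct the filter used in both the upper and the lower bound. Call $\alpha:\mathbb R\to[0,1]$ *admissible* if it is smooth and even, vanishes near $0$, and is identically $0$ or identically $1$ outside a compact set. Put

$$c=\frac1\pi\int\frac{\alpha(w)}{w^2}\,dw .$$

**Lemma 2.** *For admissible $\alpha$ there is a smooth function $\psi$, with bounded derivatives of all orders, such that $\operatorname{Re}\psi=\alpha$, $\psi(-\omega)=\overline{\psi(\omega)}$, and the following hold.*

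*(i) $|\psi(\omega)-ic\omega|=O(|\omega|^3)$ and $|\psi'(\omega)-ic|=O(\omega^2)$ on $\mathbb R$.*

*(ii) For every real $A$, the Fourier multiplier $e^{A\psi}$ preserves $L^2[0,\infty)$, and $e^{A\bar\psi}$ preserves $L^2(-\infty,0]$.*

*Proof.* For $\operatorname{Re}s>0$, define

$$\Psi(s)=\frac1\pi\int\frac{\alpha(w)}{s-iw}\,dw=\frac1\pi\int\frac{s\,\alpha(w)}{s^2+w^2}\,dw,$$

where the first integral is taken symmetrically at infinity. The real part of $\Psi$ is the Poisson integral of $\alpha$, so it lies in $[0,1]$.

Let $\psi(\omega)=\Psi(i\omega)$ be the boundary value. Its real part is $\alpha$. Up to sign, its imaginary part is the Hilbert transform of whichever of $\alpha$ and $1-\alpha$ has compact support. It is therefore smooth with bounded derivatives.

The second integral extends to an odd analytic function near $s=0$, with derivative $c$ at $0$. This gives (i). The function $e^{A\Psi}$ is bounded and analytic in the right half-plane. By the Paley–Wiener theorem [20], the Laplace transforms of $L^2[0,\infty)$ form the Hardy space $H^2$ of that half-plane. This gives the first part of (ii), and reflection gives the second. □

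Thus $e^{-A\psi}$ is a causal filter. It suppresses the frequencies where $\alpha=1$ by $e^{-A}$, and acts on low frequencies as a delay of $cA$.

**A signed delay distribution.** Fix $\gamma>0$. By (1), we can choose $\kappa>0$ and an admissible $\alpha$ that equals $1$ on $\Omega+[-\kappa,\kappa]$ and has $c\le|\mathcal P|/\pi^2+\gamma$. Set

$$A=\tfrac12\ln T+4\ln\ln T,\qquad D=cA,\qquad\sigma=A^{3/4}.$$

Fix a smooth probability density $p_0$ supported in $[0,1]$. Define $p$ and $k$ by

$$\hat p(\omega)=e^{-i\omega D}\hat p_0(\sigma\omega),\qquad \hat k(\omega)=e^{-A\psi(\omega)}\hat p_0(\sigma\omega).$$

Then $p$ is a probability density on $[D,D+\sigma]$. The function $k$ is real, Schwartz and supported in $[0,\infty)$. It has integral $1$, and $|\hat k|\le e^{-A}$ on $\Omega+[-\kappa,\kappa]$. Moreover,

$$\tau:=\|k-p\|_1=O(A/\sigma^3)=O(A^{-5/4}).\tag{3}$$

To see this, let $d(u)=\sigma(k-p)(D+\sigma u)$. Then

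$$\hat d(\omega)=\big(e^{-A(\psi(\omega/\sigma)-ic\omega/\sigma)}-1\big)\hat p_0(\omega).$$

By Lemma 2(i) and $\operatorname{Re}\psi\ge0$, both $\hat d$ and $\hat d'$ have $L^2$ norm $O(A/\sigma^3)$. These two norms control $\|d\|_1$, by Cauchy–Schwarz and Plancherel.

We would like to delay events according to $k$, but $k$ may take negative values. We therefore apply it to small groups of events and add enough noise to make the resulting law positive.

**Groups.** Let $m=2\lceil2\ln T\rceil$ and $B=em/\kappa=\Theta(A)$. Let $\rho$ be the probability density proportional to $\big(\sin(\kappa s/m)/(\kappa s/m)\big)^m$. Its spectrum lies in $[-\kappa,\kappa]$, and its mass outside $[-B,B]$ is $O(e^{-m})$. Let $\rho_0$ be $\rho$ conditioned on $[-B,B]$. Put

$$\chi_j=\rho_0*\mathbf 1_{[jB,(j+1)B]},\qquad \tilde\chi_j=\rho*\mathbf 1_{[jB,(j+1)B]}.$$

Then $\sum_j\chi_j=1$, the support of $\chi_j$ lies in $[(j-1)B,(j+2)B]$, and

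$$\|\chi_j-\tilde\chi_j\|_1=O(T^{-2}).\tag{4}$$

An event at time $s$ will join group $j$ with probability $\chi_j(s)$. The groups are then independent Poisson processes. The size $N_j$ of a group has mean $\Theta(A)$, so we can choose $n_0=O(A)$ with $E[N_j^2;N_j\ge n_0]\le T^{-4}$ for every allowed intensity.

For group $j$, let $r_0<\dots<r_J$ be the shortest run of consecutive multiples of $\sigma$ with $r_0\le(j-1)B$ and $r_J\ge(j+2)B+D+\sigma$. Thus $J=O(A^{1/4})$. Put $r_{J+1}=\infty$. For an event $s$ in the group, set

$$k_s(i)=\int_{r_{i-1}}^{r_i}k(u-s)\,du,\qquad 1\le i\le J+1,$$

and define $p_s(i)$ in the same way. Both vectors sum to $1$, and $\|k_s-p_s\|_1\le\tau$.

Let $\mathbf e_1,\dots,\mathbf e_J$ be the unit vectors of $\mathbb Z^J$, and let $\mathbf e_{J+1}=0$. Let $\nu$ be the probability distribution on $\mathbb Z^J$ proportional to $2^{-\|z\|_1}$. For events $s_1,\dots,s_n$, define

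$$\Pi(z)=\sum_{i_1,\dots,i_n}\nu(z-\mathbf e_{i_1}-\dots-\mathbf e_{i_n})\prod_{l=1}^nk_{s_l}(i_l).\tag{5}$$

Let $\Pi_0$ be the same expression with $p$ in place of $k$. It is the law of a noisy histogram of the events after independent delays from $p$.

**Mechanism 2:** Assign events to groups independently. Each group with $-3\le j\le T/B+2$ keeps its first $n_0$ events and generates $z$ with law $\Pi$. It publishes $z_i$ at time $r_i$, and the number of kept events at time $r_J$. Values due before time $0$ are published at time $0$, and values due after $T$ are omitted.

**Lemma 3.** *For large $T$ and $n\le n_0$, we have $\frac12\Pi_0\le\Pi\le2\Pi_0$. Mechanism 2 is well defined and real-time.*

*Proof.* Changing one index $i_l$ changes the value of $\nu$ in (5) by a factor of at most $4$. Suppose some of the vectors $p_{s_l}$ in $\Pi_0$ are replaced by signed vectors $d_l$. It follows that the result has absolute value at most

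$$\Pi_0(z)\prod_{l\text{ replaced}}4\|d_l\|_1.\tag{6}$$

Expand $k_s=p_s+(k_s-p_s)$ in (5). By (3) and (6),

$$|\Pi-\Pi_0|\le\big((1+4\tau)^{n_0}-1\big)\Pi_0=o(1)\,\Pi_0 .$$

Since $\Pi$ has total mass $1$, it is a probability distribution.

An event after $r_i$ gives weight $0$ to the indices $1,\dots,i$, and total weight $1$ to the others. So the marginal law of $(z_1,\dots,z_i)$ depends only on events up to $r_i$. Hence $z_i$ can be drawn at time $r_i$ from its conditional law given the earlier coordinates. □

**Theorem 2.** *Mechanism 2 is $(0,o(1))$-habit private.*

*Proof.* Let $h=\mu-\mu'$ be a habit, and fix a group $j$. The function $\tilde\chi_jh$ lies in $L^1\cap L^2$ and has spectrum in $\Omega+[-\kappa,\kappa]$. Its integral is therefore $0$, and Plancherel gives $\|k*(\tilde\chi_jh)\|_2\le e^{-A}\lambda\sqrt B$. Integrating over $(r_{i-1},r_i]$ and using (4), we get

$$\int\chi_jh=O(T^{-2}),\qquad \int\chi_j(s)h(s)k_s(i)\,ds=O(Ae^{-A})\quad(i\le J).\tag{7}$$

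Given $N_j=n<n_0$, the events of the group are independent with density proportional to $\chi_j\mu$. The law of $z$ is then (5) with every $k_{s_l}$ replaced by

$$\bar k=\frac{\int\chi_j(s)\mu(s)k_s\,ds}{\int\chi_j\mu}.$$

This vector is within $\tau$ of the corresponding average $\bar p$ in $\ell^1$. Let $\bar k'$ be the vector for $\mu'$. Both $\bar k$ and $\bar k'$ sum to $1$, so (7) gives $\zeta:=\|\bar k-\bar k'\|_1=O(A^2e^{-A})$.

Expand $\bar k'=\bar p+(\bar k-\bar p)+(\bar k'-\bar k)$ and apply (6). The two conditional laws of $z$ differ pointwise by at most

$$(1+4\tau+4\zeta)^n-(1+4\tau)^n=O(A\zeta)$$

times the law built from $\bar p$. As in Lemma 3, that law is at most twice the law built from $\bar k$. By (7), the two probabilities of $N_j=n$ have ratio $1+O(AT^{-2})$.

So the likelihood ratio of the group's output is $1+O(A^3e^{-A})$ whenever the published size is below $n_0$. The remaining outputs have probability at most $T^{-4}$ under either intensity. The squared Hellinger distance for one group is thus $O(A^6e^{-2A})$.

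Squared Hellinger distance is subadditive over the $O(T)$ independent groups. The total is $O(TA^6e^{-2A})=o(1)$, so the total variation distance is also $o(1)$. □

**Utility analysis: range counting of events.** For a multiple $r$ of $\sigma$, define $C(r)$ by adding one contribution from each group. The contribution is $0$ if $r\le r_0$, is $z_1+\dots+z_i$ if $r=r_i$ with $0<i<J$, and is the published size if $r\ge r_J$.

Let $r(u)$ be the least multiple of $\sigma$ that is at least $u+D$. With $\xi\sim p$, put

$$\tilde C(u)=C(r(u))-\lambda\big(r(u)-u-E\xi\big).$$

A query at time $t$ is answered as follows.

1) Split the range at $t-D-\sigma$.
2) Estimate the older part $(u',u]$ by $\tilde C(u)-\tilde C(u')$.
3) Estimate the newer part by $\lambda$ times its length.

**Theorem 3.** *For every range, Mechanism 2 has $\operatorname{Err}(y,x)\le\lambda W(D+\sigma)+O(A^{7/8})$. If $\gamma$ tends to $0$ sufficiently slowly with $T$, the mechanism remains $(0,o(1))$-habit private and*

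$$\operatorname{Err}(y,x)\le\lambda W(L_T)+o(\ln T).$$

*Proof.* First suppose that the groups use $\Pi_0$ and discard no events. The error on the older part is then the difference of two terms of the form

$$e(u,r(u))-\lambda\big(r(u)-u-E\xi\big)+\text{noise}.$$

Only $O(1)$ groups contribute coordinates of $z$ to either term, so the noise has variance $O(J)$. Since $|r(u)-u-\xi|\le\sigma$, Lemma 1 bounds the mean squared error by $O(\sigma)$.

Discarding events changes the estimate by at most the total number discarded, which has $L^2$ norm $O(1/T)$. Replacing $\Pi_0$ by $\Pi$ in the $O(1)$ relevant groups multiplies the mean squared error by at most a constant, by Lemma 3.

By Lemma 1, the newer part has mean squared error $\lambda W(D+\sigma)+O(1)$. The triangle inequality in $L^2$ gives the first claim. For each fixed $\gamma$ and large $T$, we have $D+\sigma\le L_T+\gamma\ln T$. A diagonal choice of $\gamma$ gives the second claim. □

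### C. Problem 3: Hiding all short periods by independent delays

Now let $\mathcal P=(0,\Delta]$ and $\omega_0=2\pi/\Delta$. In this case the signed kernel can be replaced by a probability density. The sensor can then publish the events themselves, with no deletions and no fake events.

For $b>0$, let $w$ be the power series solution of

$$tw''+(t-b)w=0,\qquad w(0)=0,\quad w'(0)=1.$$

This entire function is a multiple of a regular Coulomb wave function. Put $V(t)=\int_0^tw$.

**Lemma 4.** *The function $V$ is bounded and nonnegative on $[0,\infty)$. For $\operatorname{Re}s>0$, its Laplace transform is a positive constant times*

$$F(s)=\frac{e^{-b\arctan s}}{s(1+s^2)}.$$

*Proof.* We use a classical Sturm comparison, as in [18]. The equation is $w''+qw=0$, where $q(t)=1-b/t$ increases to $1$. So $w$ has infinitely many zeros.

At a zero $z>0$, compare $f_+(u)=|w(z+u)|$ with $f_-(u)=|w(z-u)|$. They have the same initial value and slope. Until one of them vanishes again,

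$$(f_+'f_--f_+f_-')'=\big(q(z-u)-q(z+u)\big)f_+f_-<0 .$$

Hence $f_+/f_-$ decreases from $1$. Each arch of $|w|$ therefore lies below the mirror image of the previous arch. The arches alternate in sign and the first is positive. So $w$ and $V$ are bounded, and $V\ge0$.

The equation now shows that $w''$, and hence $w'$, is bounded. The Laplace transform $\tilde w$ satisfies $-\big((1+s^2)\tilde w\big)'=b\tilde w$. Solving this equation and dividing by $s$ gives the claim. □

Set

$$b=\frac{\ln T}{\pi}+(\ln T)^{6/7},\qquad\eta=b^{-1/3},\qquad\kappa=b^{-1/6}.$$

**Mechanism 3:** Delay each event by an independent copy of $\xi=(1+2\kappa)\xi_0/\omega_0$, where $\xi_0\ge0$ has density proportional to $e^{-\eta t}V(t)$.

**Theorem 4.** *For $\mathcal P=(0,\Delta]$, Mechanism 3 is real-time and $(0,o(1))$-habit private.*

*Proof.* Delays are nonnegative, so the mechanism is real-time. By Lemma 4,

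$$Ee^{-s\xi_0}=F(s+\eta)/F(\eta).\tag{8}$$

For $|\omega|\ge1+\kappa$,

$$\operatorname{Re}\arctan(\eta+i\omega)=\frac\pi2-\frac12\int_{-1}^1\frac{\eta\,du}{\eta^2+(\omega-u)^2}\ge\frac\pi2-\frac{\eta}{2\kappa},$$

and $|1+(\eta+i\omega)^2|\ge2\kappa$. Thus

$$|Ee^{-i\omega\xi_0}|\le\exp\big(-\pi b/2+O(b^{5/6})\big)=o(T^{-1/2}).$$

The density $f$ of $\xi$ therefore has $|\hat f|=o(T^{-1/2})$ uniformly on $|\omega|\ge\omega_0-1/T$.

Let $h=\mu-\mu'$ be a habit, and put $\theta(t)=\sin(t/T)/(t/T)$. The function $\theta h$ has $L^2$ norm $O(\sqrt T)$ and spectrum in $|\omega|\ge\omega_0-1/T$. Hence $\|f*(\theta h)\|_2=o(1)$.

Since $\theta$ is $1/T$-Lipschitz, $|f*(\theta h)-\theta\cdot(f*h)|\le\lambda E\xi/T$. By (8), $E\xi=O(\ln T)$. As $\theta\ge1/2$ on $[0,T]$, we obtain $\int_0^T(f*h)^2=o(1)$.

The two outputs are Poisson processes with intensities at least $\lambda/2$. Their squared Hellinger distance is at most

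$$\int_0^T\big(\sqrt{f*\mu}-\sqrt{f*\mu'}\big)^2\le\frac1{2\lambda}\int_0^T(f*h)^2=o(1).\qquad\square$$

**Utility analysis.** Let $D=E\xi$, and split the range at $t-D$. Estimate the older part $(u',u]$ by the published count in $(u'+D,u+D]$. Estimate the newer part by $\lambda$ times its length.

**Theorem 5.** *For $\mathcal P=(0,\Delta]$, Mechanism 3 has mean delay $D=(1+o(1))L_T$, and $\operatorname{Err}(y,x)\le\lambda W(D)+O(\ln^{2/3}T)$. If $y\ge D$, the error is $O(\ln^{1/3}T)$.*

*Proof.* Differentiating the logarithm of (8) gives

$$E\xi_0=\frac1\eta+\frac{b+2\eta}{1+\eta^2}=b+O(b^{1/3}),\qquad\operatorname{Var}\xi_0=O(\eta^{-2}+b\eta)=O(b^{2/3}).$$

So $D=(1+o(1))b/\omega_0=(1+o(1))L_T$. By Lemma 1, the older part has mean squared error $O(b^{1/3})$, and the newer part has $\lambda W(D)+O(1)$. The triangle inequality in $L^2$ finishes the proof. □

## IV. Limits of Real-Time Publishing

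This section shows that no mechanism has a shorter blackout. The main step is to construct a habit that, as far as the past is concerned, looks like a plain increase in the recent rate. Its oscillations are exponentially larger, but they lie in the future, where a real-time mechanism cannot yet see them.

### A. A habit that imitates a recent increase

Fix an admissible $\alpha\not\equiv0$ with compact support in the interior of $\Omega$. Let $c$ and $\psi$ be as in Lemma 2.

**Lemma 5.** *Let $A\ge1$ and $D=cA$, and let $v$ be the indicator of a subinterval of $[0,D]$. There is a habit $g$ with*

$$\|g-v\|_{L^2[0,\infty)}=O(A^{1/6}),\qquad |g(u)|=O\Big(\frac{A^3e^A}{1+u^2}\Big)\quad(u\in\mathbb R).$$

Here $u$ represents age, so negative $u$ is the future.

*Proof.* Define $q$ by $\hat q=\hat v\,e^{i\omega D+A\bar\psi}$. The function $v(\cdot+D)$ is supported in $(-\infty,0]$. By Lemma 2(ii), so is $q$.

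Choose a smooth even $\beta:\mathbb R\to[0,1]$ with compact support in $\Omega$, equal to $1$ on the support of $\alpha$. Define the real function $g$ by $\hat g=\beta(\hat v-\hat q)$. The function $\hat g$ and its first two derivatives are $O(A^3e^A)$ and have fixed compact support. This gives the pointwise bound.

The transform of $v-q-g$ is $(1-\beta)(\hat v-\hat q)$. Wherever $\beta\ne1$, the exponent $i\omega D+A\bar\psi$ is purely imaginary. Its size is $O(A|\omega|^3)$ by Lemma 2(i). Since $|\hat v|\le2/|\omega|$,

$$\|v-q-g\|_2^2=O\Big(\int\frac{\min(1,A^2\omega^6)}{\omega^2}\,d\omega\Big)=O(A^{1/3}).$$

As $q$ vanishes on $(0,\infty)$, the first bound follows. □

### B. The lower bound

**Theorem 6.** *Fix $\varepsilon\ge0$ and $0\le\delta<1$. For every real-time $(\varepsilon,\delta)$-habit private mechanism, every estimator, and all $0\le y<x\le T/2$,*

$$\operatorname{Err}(y,x)\ge(1-\delta)\lambda W(L_T)-o(\ln T).$$

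*The $o(\ln T)$ term is uniform over mechanisms, estimators and ranges.*

*Proof.* We superpose many copies of $g$ with random signs. Accuracy on the recent past forces the estimates to correlate with these signs, and privacy limits the correlation. Any randomness of the estimator can be regarded as part of the output.

*Step 1: the random habit.* Set

$$A=\tfrac12\ln T-7\ln\ln T,\qquad D=cA,\qquad a=A^{-4}e^{-A},\qquad N=\lfloor T/(2D)\rfloor .$$

We may assume $\operatorname{Err}(y,x)\le\lambda D$, since otherwise inequality (12) below already holds.

Let $v$ be the indicator of $[y,x)\cap[0,D)$, and take $g$ from Lemma 5. Put $t_j=T/2+jD$ for $0\le j\le N$. Draw independent uniform signs $G_1,\dots,G_N$, and let

$$\mu_G(s)=\lambda+a\sum_{j=1}^NG_j\,g(t_j-s).$$

By Lemma 5, $\mu_G-\lambda$ is a habit of size $O(1/A)$. Unless marked otherwise, expectations are over $G$, the stream with intensity $\mu_G$, and the seed.

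Let $Q_j$ be the true answer at time $t_j$, and let $Z_j$ be its estimate. The recent part of this range is $R_j=\{s:v(t_j-s)=1\}$, which lies in $(t_{j-1},t_j]$. Its centered count is

$$Y_j=X(R_j)-\int_{R_j}\mu_G .$$

The difference $Q_j-Q_{j-1}$ is a difference of counts in two intervals of length $D$, so its second moment is $O(A)$. By the assumption on the error, $E(Z_j-Z_{j-1})^2=O(A)$ as well. Let $U_j$ be $Z_j-Z_{j-1}$ clipped to $[-A,A]$.

*Step 2: a stopped test.* Let $S_k=\sum_{j\le k}U_jG_j$ and $H=A^2\sqrt N$. Let $I_j$ be the indicator that $S_k\le H$ for all $k<j$.

Suppose first that the stream has constant intensity $\lambda$ and is independent of $G$. Given the output, Kolmogorov's inequality bounds the probability of $\max_kS_k>H$ by $NA^2/H^2=A^{-2}$.

For each fixed $G$, this event is a set of outputs. Apply privacy to the pair $(\mu_G,\lambda)$ and average over $G$. This gives

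$$E I_j\ge1-\delta-e^\varepsilon A^{-2},\qquad\sum_{j=1}^NI_jU_jG_j\le H+A.\tag{9}$$

The second inequality always holds, because the sum stops when it first exceeds $H$.

*Step 3: correlation with a count is correlation with a sign.* We claim that

$$E[I_jU_jG_j]=\frac a\lambda\Big(E[I_jU_jY_j]+O(A^{2/3})\Big).\tag{10}$$

Condition on all signs except $G_j$. Write $\mu_\pm$ and $E_\pm$ for the two cases $G_j=\pm1$. Because the mechanism is real-time, $\Phi=I_jU_j$ is a function of the seed and the events up to $t_j$. It is the same function in both cases.

On $(-\infty,t_j]$, put

$$r(s)=\frac{\mu_-(s)}{\mu_+(s)}-1=-\frac{2a\,g(t_j-s)}{\mu_+(s)} .$$

The likelihood ratio of the two Poisson processes on this half-line is

$$\Lambda=e^{-\int r\mu_+}\prod_{s\in X,\ s\le t_j}\big(1+r(s)\big).$$

Let $K=\int r\,(dX-\mu_+ds)$ and $\vartheta=\int r^2\mu_+$. Lemma 5 gives $\vartheta=O(a^2A)$. Campbell's formulas give $E_+\Lambda^2=e^\vartheta$ and $E_+[\Lambda K]=E_+K^2=\vartheta$. Hence

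$$E_+(\Lambda-1-K)^2=e^\vartheta-1-\vartheta=O(a^4A^2).$$

By Lemma 5 and $\mu_+=\lambda+O(1/A)$, the variable $K+(2a/\lambda)Y_j$ has $L^2$ norm $O(aA^{1/6})$. Therefore

$$E_+\Phi-E_-\Phi=E_+[\Phi(1-\Lambda)]=\frac{2a}\lambda E_+[\Phi Y_j]+O\big(aA^{1/6}\sqrt{E_+\Phi^2}\big).$$

Exchanging the two cases gives the same formula with $E_-$ on the far right. Average the two formulas, and then average over the other signs. Since $E[\Phi G_j]$ is half the average of $E_+\Phi-E_-\Phi$, and $E\Phi^2=O(A)$, we obtain (10).

Combining (9) and (10) gives

$$\frac1N\sum_{j=1}^NE[I_jU_jY_j]\le\frac{\lambda(H+A)}{aN}+O(A^{2/3})=O(A^{2/3}).\tag{11}$$

The last step uses $(H+A)/(aN)=O(A^{13/2}e^A/\sqrt T)=o(1)$.

*Step 4: the error.* Given $G$, the centered variable $Y_j$ is independent of $(I_j,Z_{j-1},Q_j-Y_j)$, which depends only on the seed and on events outside $R_j$. Expanding $(Q_j-Z_j-I_jY_j)^2\ge0$ therefore gives

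$$E(Q_j-Z_j)^2\ge E[I_jY_j^2]-2E\big[I_j(Z_j-Z_{j-1})Y_j\big].$$

By (9), the first term on the right is at least $(1-\delta)\lambda W(D)-o(A)$.

By Hölder's inequality, replacing $Z_j-Z_{j-1}$ by $U_j$ changes the last expectation by at most

$$\|Z_j-Z_{j-1}\|_2\,\|Y_j\|_4\,P(|Z_j-Z_{j-1}|>A)^{1/4}=O(A^{3/4}).$$

Average over $j$ and apply (11). This gives

$$\operatorname{Err}(y,x)\ge(1-\delta)\lambda W(D)-o(\ln T).\tag{12}$$

Finally, $D=(c/2+o(1))\ln T$. By (1), the choice of $\alpha$ can bring $c$ arbitrarily close to $|\mathcal P|/\pi^2$. Since $W$ is $1$-Lipschitz, the theorem follows. □

**Corollary 1.** *Fix $\varepsilon\ge0$ and $0<\delta<1$. Uniformly in $0\le y<x\le T/2$, the infimum of $\operatorname{Err}(y,x)$ over real-time $(\varepsilon,\delta)$-habit private mechanisms and their estimators is*

$$(1-\delta)\,\lambda\,\Big|[y,x]\cap\Big[0,\frac{|\mathcal P|\ln T}{2\pi^2}\Big]\Big|+o(\ln T).$$

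*Proof.* Theorem 6 is the lower bound. Let $\delta_T=o(1)$ be the privacy parameter in Theorem 3. With probability $\delta-\delta_T$, publish the raw stream, and otherwise run Mechanism 2. This is $(0,\delta)$-habit private and has the stated error. □

Publishing the raw stream serves only to account for the factor $1-\delta$. Mechanisms 2 and 3 do not use it.

### C. A single cycle against independent delays

The proof of Theorem 6 uses habits with many frequencies. Against independent, identically distributed delays, single cosines already force the same blackout.

Let $\xi\ge0$ have a law $f$ satisfying (2). Its Laplace transform is bounded and analytic in the right half-plane. For $s>0$, Jensen's inequality and the Poisson–Jensen inequality give

$$-sE\xi\le\ln Ee^{-s\xi}\le\frac1\pi\int\frac{s\ln|\hat f(\omega)|}{s^2+\omega^2}\,d\omega .$$

Use (2) on $\Omega$ and $|\hat f|\le1$ elsewhere. Dividing by $s$ and letting $s\to0$ yields $E\xi\ge L_T-O(1)$.

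## V. Related Work

The closest work is [8]. It supplies the Poisson model, the range count criterion and the example of a daily routine. Treating a parameter of the data distribution as the secret follows work on distribution privacy [11] and attribute privacy [22].

Differentially private continual counting began with [5], [9], and its optimal error has recently been determined [2], [10]. Those results protect one event, whereas a habit can affect a constant fraction of all events. Cohen et al. [6] separate online from offline counting under differential privacy. Stronger neighboring relations for streams are studied in [1], and differentially private linear filters in [16]. We know of no earlier result that determines the cost of hiding a frequency band over all real-time mechanisms.

Independent delays are standard in mix networks [7], [21]. Oya, Pérez-González and Troncoso [19] treat the choice of delay distribution as a filter design problem. Klatt, Kim and Torquato [15] remove the spectral peaks of a perturbed lattice by placing zeros of the noise's characteristic function on them. Mechanism 1 is an elementary use of that idea and is included as a baseline.

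Several proof tools are classical. Lemma 2 is the standard construction of a minimum-phase filter [3], [20]. Lemma 5 is related to superoscillation, in which a band-limited function locally imitates frequencies outside its band [12]. The sign test in Theorem 6 is a fingerprinting argument in the style of [4]. Signed kernels also appear in reductions between statistical models [17].

## VI. Conclusion

For Poisson streams, hiding all rhythms with periods in $\mathcal P$ over a horizon $T$ costs a blackout of $(1+o(1))|\mathcal P|\ln T/(2\pi^2)$. Up to the factor $1-\delta$ and lower-order terms, a real-time mechanism can count nothing inside this period and everything before it. When all short periods are secret, independent delays attain this bound.

The results are asymptotic, and the lower-order terms decay slowly. Three questions remain open. The real-time upper bounds need $\delta>0$, so the optimal error under pure privacy is undetermined. Adaptive mechanisms may do better when habits are promised to contain only a few exact cycles. The upper bounds also rely on the Poisson assumption, and do not cover rigid schedules with exactly one event per day.
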